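# Heavy-tailed Linear Bandit in Polynomial Time: Lifted Huber Regression and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for heavy-tailed linear bandits are usually compared by regret alone. We study what changes when they must also run in polynomial time. Suppose that contexts are i.i.d. in dimension $d$, there are at most $d$ arms, mean rewards are bounded, and errors have a bounded $(1+\delta)$-th moment, $\delta\in(0,1)$. Exhaustive search attains regret $\tilde O(d^{3\delta}T^{\frac1{1+\delta}})$, whereas known efficient algorithms pay a factor of at least $\sqrt d$. We propose a polynomial-time algorithm with regret $\tilde O(d^{\sqrt{2\delta}+2\delta}T^{\frac1{1+\delta}})$.

If learning parity with noise (LPN) at exponentially small bias is nearly as hard as known algorithms suggest, then the exponent $\delta^{1/2+o(1)}$, as $\delta\to0$, is optimal for algorithms running in a fixed polynomial time. Under subexponential hardness ($2^{N^{0.51}}$ suffices) of constant-noise LPN, learning at $\delta=1/\log_2 d$ takes polynomially many rounds but superpolynomial time.

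Finally, consider two arms with symmetric, well-conditioned contexts, a constant gap and fixed $\delta\le1/11$. Exhaustive search has regret $\tilde O(d)$. We attain $\tilde O(d^{\frac1{4\delta}+O(1)})$ in polynomial time, and show that $d^{\frac1{8\delta}-O(1)}$ is unavoidable in polynomial time under the hypergraph planted clique conjecture.

## 1 INTRODUCTION

A linear bandit agent repeatedly observes a context, pulls an arm, and receives a reward whose mean is linear in the context. When the errors have only a finite $(1+\delta)$-th moment, the optimal regret grows as $T^{\frac1{1+\delta}}$ in the horizon $T$. Kang and Kim [2023] obtained this rate for stochastic contexts with a practical method, Huber regression with forced sampling.

The dimension enters their guarantee in two ways. The leading term has a factor $\sqrt d$, as in the bound of Xue et al. [2020]. The forced-sampling blocks have length at least $d^{\frac{1+\delta}{2\delta}}$, which exceeds $d^{10}$ at the value $\delta=0.05$ used in their experiments. The first cost is statistically unnecessary when there are few arms, and the second is unnecessary for two arms with symmetric contexts. We ask how much of each an *efficient* algorithm must pay.

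1. **Algorithm.** We lift Huber regression to tensor powers of the context. For i.i.d. contexts and at most $d$ arms, the dimension exponent becomes $\sqrt{2\delta}+O(\delta)$ (Theorem 2, Corollary 1). Neither an eigenvalue condition nor knowledge of $T$ is needed.
2. **A square-root law.** Unlimited computation gives exponent $O(\delta)$. Under a small-bias LPN assumption, algorithms with a fixed polynomial running time cannot beat $\delta^{1/2+o(1)}$ (Theorem 4). Constant-noise LPN gives a superpolynomial separation between rounds and time when $\delta$ decreases with $d$ (Theorem 5).
3. **Two arms.** For symmetric, well-conditioned contexts with a constant gap, regret $\tilde O(d)$ is possible. Under the hypergraph planted clique conjecture, the best polynomial-time regret for small fixed $\delta$ is $d^{\Theta(1/\delta)}$ up to logarithms. We determine the leading constant of this exponent within a factor of two (Theorems 3 and 6).

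Section 2 defines the problem, Section 3 reviews earlier work, and Section 4 collects tools and assumptions. Section 5 presents the upper bounds and Section 6 the lower bounds.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms, and contexts have dimension $d\ge2$. We treat both usual reward models,

$$y_{i,t}=X_t^T\beta_i+\epsilon_{i,t},\tag{1}$$

$$y_{i,t}=X_{i,t}^T\beta+\epsilon_{i,t}.\tag{2}$$

We write the mean reward as $X_{i,t}^T\beta_i$, where $X_{i,t}=X_t$ in (1) and $\beta_i=\beta$ in (2). The number of unknown vectors is $m=K$ in (1) and $m=1$ in (2). At time $t$ the agent sees the context, pulls arm $a(t)$ and observes $y_t=y_{a(t),t}$. Its regret is

$$R(T)=\sum_{t\le T}\Big(\max_iX_{i,t}^T\beta_i-X_{a(t),t}^T\beta_{a(t)}\Big).$$

**Notations** The agent knows $\delta\in(0,1)$. We put

$$p=1+\delta,\qquad q=\frac{1+\delta}{\delta},$$

so that $1/p+1/q=1$, $q>2$ and $1/q\le\delta$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $j$-th tensor power $x^{\otimes j}$ is viewed as a vector, with $x^{\otimes0}=1$. Constants $C$ may change between lines and are absolute unless stated otherwise. The notation $\tilde O$ hides logarithms.

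## 3 RELATED WORK

Bubeck et al. [2013] studied heavy-tailed bandits without contexts. Their efficient algorithm has regret $\tilde O(K^{1/q}T^{1/p})$, so our lower bounds depend on contexts changing between rounds. Medina and Yang [2016] and Shao et al. [2018] extended truncation and median of means to linear rewards. Xue et al. [2020] obtained $\tilde O(\sqrt d\,T^{1/p})$ for finitely many arms in model (2), without requiring stochastic contexts.

Huber regression [Huber, 1964, Sun et al., 2020] was applied to bandits by Kang and Kim [2023] and Huang et al. [2023]. Tajdini et al. [2025] improved the upper and lower bounds for fixed action sets, and their general finite-arm bound retains $\sqrt d$. Tani and Futami [2026] treat corruption together with heavy tails, and Tajdini et al. [2026] study optimal regression without a variance.

Table 1: Factor multiplying $T^{\frac1{1+\delta}}$ when $K=d$, without logarithms

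| Algorithm | Model (1) | Model (2) | Polynomial time |
|---|---|---|---|
| TOFU [Shao et al., 2018] | $d^2$ | $d$ | Yes |
| SupBTC [Xue et al., 2020] | $d$ | $\sqrt d$ | Yes |
| Huber bandit [Kang and Kim, 2023] | $\sqrt d\,\times$ design factors | – | Yes |
| Lifted Huber bandit (ours) | $d^{\sqrt{2\delta}+2\delta}$ | $d^{\sqrt{2\delta}+\delta}$ | Yes |
| Exhaustive benchmark (Section 5) | $d^{3\delta}$ | $d^{2\delta}$ | No |

Computational barriers are known for noisy halfspaces [Diakonikolas et al., 2022, 2023], and in the statistical query model for regression with a subset of clean responses [Diakonikolas et al., 2025, Compton and Schramm, 2026]. Those results concern neither moment conditions nor regret.

We borrow several ideas. Our exploration rule is inverse-gap weighting [Abe and Long, 1999], analyzed as by Simchi-Levi and Xu [2022]. Context-dependent thresholds appear in Shao et al. [2018] and Huang et al. [2023], and tensor unfolding in Richard and Montanari [2014].

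The LPN reduction uses the polynomial identity test from the inner-product protocol of Aaronson and Wigderson [2009], encoded as vectors as by Abboud et al. [2017]. It combines the rare large rewards of Bubeck et al. [2013] with nearly orthogonal features, as used for misspecified models by Lattimore et al. [2020]. Reading adjacency rows as samples follows Berthet and Rigollet [2013].

## 4 PRELIMINARIES

The derivative of the Huber loss is $\psi_\tau(u)=\max\{-\tau,\min\{u,\tau\}\}$. It satisfies the Catoni-type inequality [Catoni, 2012, Sun et al., 2020]

$$e^{\psi_1(u)}\le1+u+|u|^p.\tag{3}$$

For $|u|\le1$ this follows from $e^u\le1+u+u^2$. The right side is at least $3$ for $u>1$ and at least $1$ for $u<-1$.

**Theorem 1** (Tropp [2011, 2012])**.** *(a) Let $Z_t$ be $d_1\times d_2$ martingale differences with $\|Z_t\|\le R$. Suppose that $\sum_t\mathbb E_{t-1}Z_tZ_t^T$ and $\sum_t\mathbb E_{t-1}Z_t^TZ_t$ have norm at most $\sigma^2$. Then*

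$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).$$

*(b) Let $Z_t$ be independent positive semidefinite $d\times d$ matrices with $\|Z_t\|\le1$ and $\sum_t\mathbb EZ_t\succeq\mu I$. Then $\sum_tZ_t\succeq\mu I/2$ with probability at least $1-de^{-\mu/8}$.*

An *instance* is a bandit problem satisfying the next two assumptions.

**Assumption 1.** *Contexts are drawn from a fixed unknown distribution, independently of the past. Given the past, the current context and the pulled arm, the error has mean zero and $p$-th absolute moment at most $1$.*

**Assumption 2.** *$\|X_{i,t}\|\le1$, $\|\beta_i\|\le\sqrt d$ and $|X_{i,t}^T\beta_i|\le1$.*

The conditional $p$-th moment of a reward is therefore at most $4$. Assumption 2 is weaker than the unit-ball condition of Kang and Kim [2023]. Our hard instances use the larger radius. They meet the unit-ball condition after all rewards, including the errors, are divided by $\sqrt d$.

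## 5 PROPOSED ESTIMATOR AND ALGORITHM

We first define two estimators of one vector $\beta$ from at most $n$ pairs $(x_t,y_t)$. Pairs with $x_t=0$ are discarded.

**Lifted Huber estimator** Fix an integer order $1\le j\le q/2$, a regularizer $\lambda>0$, a level $\alpha\le1/2$ and a compact convex set $\mathcal B$. Let

$$u_t=x_t^{\otimes j},\qquad v_t=x_t^{\otimes(j-1)},\qquad A=\lambda I+\sum_tu_tu_t^T,\qquad L=\log(2d^j/\alpha).$$

Starting from $B_0=\lambda I$, compute in order

$$\kappa_t=v_t^TB_{t-1}^{-1}v_t,\qquad w_t=\max\big\{(u_t^TA^{-1}u_t)^{\frac1q},\ \min(1,\kappa_t)^{\frac1{q-2}}\big\},\qquad B_t=B_{t-1}+w_t^2v_tv_t^T.$$

Let $B$ be the last $B_t$, put $\tau_t=(L^{1/q}w_t)^{1-q}$, and define

$$M(\tilde\beta)=A^{-1/2}\Big[\sum_t\big(\psi_{\tau_t}(y_t)-x_t^T\tilde\beta\big)u_tv_t^T\Big]B^{-1/2}.$$

The estimate $\hat\beta$ minimizes $\|M(\cdot)\|$ over $\mathcal B$ up to additive error $1$. By default, $\mathcal B$ is the ball of radius $\sqrt d$ and $\lambda=(4d)^{-j}$.

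Ordinary regression makes residuals orthogonal to linear functions. This estimator makes them nearly orthogonal to products of polynomials of degrees $j$ and $j-1$. Applying $\psi$ to the rewards keeps $M$ affine. The objective is convex and $(n/\lambda)$-Lipschitz, so subgradient descent solves the problem in time polynomial in $n$ and $d^j$.

**Exhaustive estimator** This estimator is a statistical benchmark. Let $\mathcal N$ be a $(1/n)$-net of the ball of radius $2\sqrt d$ with $|\mathcal N|\le(5n\sqrt d)^d$, and put $L'=\log(2|\mathcal N|/\alpha)$. For $g\in\mathcal N$, let

$$z_t(g)=\min\{|x_t^Tg|,2\}/16,\qquad c_t(g)=\operatorname{sign}(x_t^Tg)\,z_t(g)^{q-1}.$$

Return any $\hat\beta$ with $\|\hat\beta\|\le\sqrt d$ such that

$$\Big|\sum_t\big[\psi_1(c_t(g)y_t)-c_t(g)x_t^T\hat\beta\big]\Big|\le4\sum_tz_t(g)^q+L'\quad\text{for all }g\in\mathcal N,\tag{4}$$

or $0$ if none exists.

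Set $(r,D)=(2j,d^j)$ for the lifted estimator and $(r,D)=(q,d)$ for the exhaustive one. For $\phi\in(0,1)$ and a large absolute constant $C_1\ge2$, put

$$\ell_n=\log(Kdn/\phi),\qquad\varepsilon_n=C_1(mD\ell_n^2/n)^{1/q}.$$

**Algorithm 1** Lifted Huber bandit

Input: $\delta$, $\phi$ and an estimator. Set all $\hat\beta_i=0$. For epochs $k=0,1,2,\dots$:

1. Set $n=2^{k+1}$ and $\Delta_k=64K^{1/r}\varepsilon_{n/2}$.
2. In each of the next $n$ rounds, compute $\hat f_i=\psi_1(X_{i,t}^T\hat\beta_i)$, a maximizing arm $\hat a$, and the gaps $\hat g_i=\hat f_{\hat a}-\hat f_i$. Pull $i\ne\hat a$ with probability $\frac{\Delta_k}{K(\Delta_k+\hat g_i)}$, and $\hat a$ with the remaining probability.
3. If $n\ge mD\ell_n^2$, refit each unknown vector on its observations from this epoch, with $\alpha=\phi/(4mn)$. Otherwise set all estimates to $0$.

The lifted estimator is called only when $d^j\le n$. With it, the running time is thus $(KdT)^{O(1)}$, with an exponent independent of $j$ and $\delta$.

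**Theorem 2.** *Suppose Assumptions 1–2 hold. With either estimator, with probability at least $1-\phi$, for all $T$,*

$$R(T)\le C\,K^{1/r}\,(mD\ell_T^2)^{1/q}\,T^{1/p}.$$

For example, take model (2) with $K\le d$. Order $j=2$ improves on $\sqrt d$ for every $\delta<1/7$. At $\delta=0.05$, order $j=3$ gives a factor below $d^{0.31}$.

**Corollary 1.** *Let $K\le d$. For a suitable $j$, the last two rows of Table 1 hold. If also $q\le2\log_2d$, then $\mathbb ER(T)\le T/64$ is reached in $d^{O(1)}$ rounds with the exhaustive estimator, and in time $d^{O(\sqrt q)}$ with the lifted estimator.*

We prove these results through four lemmas. In the first two, the $x_t$ are fixed with $\|x_t\|\le1$, and $\|\beta\|\le\sqrt d$. The rewards satisfy $\mathbb E_{t-1}y_t=x_t^T\beta$ and $\mathbb E_{t-1}|y_t|^p\le4$.

**Lemma 1** (Lifted estimator bound)**.** *The weights satisfy $\sum_tw_t^q\le d^j+2d^{j-1}\log(1+n/\lambda)$, and $w_t^q\le1/\lambda$ if $\lambda\ge1$. With probability at least $1-\alpha$, simultaneously for all $\varrho\ge1$ and all $\mathcal B\ni\beta$ of diameter at most $\varrho$,*

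$$\sum_t\big(x_t^T(\hat\beta-\beta)\big)^{2j}\le(34L^{1/q})^{2j}\Big(\lambda\varrho^{2j}+\sum_tw_t^{2j}\Big).$$

*Proof.* The leverages $u_t^TA^{-1}u_t$ sum to at most $d^j$. When the second term defining $w_t$ attains the maximum,

$$w_t^q=\min(1,w_t^2\kappa_t)\le2\log(1+w_t^2\kappa_t)=2\log\frac{\det B_t}{\det B_{t-1}}.$$

Summing gives the first claim. The second holds because $u_t^TA^{-1}u_t$ and $\kappa_t$ are at most $1/\lambda$.

Put $\bar u_t=A^{-1/2}u_t$ and $\bar v_t=w_tB^{-1/2}v_t$. Then

$$\sum_t\bar u_t\bar u_t^T\preceq I,\qquad\sum_t\bar v_t\bar v_t^T\preceq I,\qquad\|\bar u_t\|^2\le w_t^q,\qquad\|\bar v_t\|^2\le\min(1,w_t^2\kappa_t)\le w_t^q.\tag{5}$$

Write $\psi_{\tau_t}(y_t)-x_t^T\beta=\mu_t+\xi_t$, where $\mu_t$ is the conditional mean. The moment bound gives

$$|\mu_t|\le4\tau_t^{-\delta}=4L^{1/q}w_t,\qquad|\xi_t|\le2\tau_t,\qquad\mathbb E_{t-1}\xi_t^2\le4\tau_t^{2-p}=4(L^{1/q}w_t)^{2-q}.$$

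Now $M(\beta)=\sum_tw_t^{-1}(\mu_t+\xi_t)\bar u_t\bar v_t^T$. By (5) and Cauchy–Schwarz, the part containing $\mu_t$ has norm at most $4L^{1/q}$. By (5), Theorem 1(a) applies to the other part with $R=2L^{1/q-1}$ and $\sigma^2=4L^{2/q-1}$. Its norm exceeds $4L^{1/q}$ with probability at most $2d^je^{-1.2L}\le\alpha$.

Outside this event, $\|M(\beta)\|\le8L^{1/q}$, and hence $\|M(\beta)-M(\hat\beta)\|\le17L^{1/q}$. Put

$$h=\hat\beta-\beta,\qquad S=\sum_t(x_t^Th)^{2j},\qquad U=\lambda\varrho^{2j},\qquad W=\sum_tw_t^{2j}.$$

The purpose of the lifting is the identity

$$S=(A^{1/2}h^{\otimes j})^T\big(M(\beta)-M(\hat\beta)\big)(B^{1/2}h^{\otimes(j-1)}).$$

The left vector has squared norm at most $U+S$. The right vector has squared norm at most $U+\sum_tw_t^2(x_t^Th)^{2j-2}$, which is at most $U+W^{1/j}S^{1-1/j}$ by Hölder's inequality.

If $S\le U$ we are done. Otherwise,

$$S^2\le289L^{2/q}\cdot2S\cdot(U^{1/j}+W^{1/j})S^{1-1/j},$$

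so $S^{1/j}\le34^2L^{2/q}(U+W)^{1/j}$. □

**Lemma 2** (Exhaustive estimator bound)**.** *With probability at least $1-\alpha$, we have $\sum_t\min\{|x_t^T(\hat\beta-\beta)|,2\}^q\le17^qL'$.*

*Proof.* By (3), $\mathbb E_{t-1}e^{\psi_1(cy_t)}\le\exp(cx_t^T\beta+4|c|^p)$ for every $c$. Also $|c_t(g)|^p=z_t(g)^q$. Markov's inequality for both signs and a union bound show that $\beta$ satisfies (4) with probability at least $1-\alpha$.

On this event, let $g\in\mathcal N$ be closest to $h=\hat\beta-\beta$. Then

$$16\sum_tz_t(g)^q-1\le\sum_tc_t(g)x_t^Th\le8\sum_tz_t(g)^q+2L'.$$

Thus $\sum_tz_t(g)^q\le L'$, and Minkowski's inequality finishes the proof. □

Next, condition on the start of an epoch of length $n$ that uses a fixed randomized policy. Its context–arm pairs $(X,a)$ are i.i.d. For a tuple $h$ of $m$ vectors, let $|h|_r$ and $|h|_{r,n}$ be the population and empirical $L_r$ norms of $\min\{|X_a^Th_a|,2\}$.

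**Lemma 3.** *Let $r\ge2$. With probability at least $1-\alpha$, all tuples with $\|h_i\|\le2\sqrt d$ satisfy*

$$|h|_r\le2|h|_{r,n}+C\Big(\frac{md\log(dn/\alpha)}n\Big)^{1/r}.$$

*Proof.* For $g\in\mathcal N^m$, let $Z=(\min\{|X_a^Tg_a|,2\}/2)^r\in[0,1]$. Then $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Markov's inequality and a union bound give

$$n\,\mathbb EZ\le2\sum_tZ_t+2\log(|\mathcal N|^m/\alpha)$$

for all such $g$. Take $r$-th roots. Replacing $h$ by its nearest net point changes each norm by at most $1/n$. □

**Lemma 4.** *With probability at least $1-\phi/(2n)$, step 3 of Algorithm 1 gives $|\hat\beta-\beta|_r\le\varepsilon_n$.*

*Proof.* If $n<mD\ell_n^2$, then $\varepsilon_n\ge2$ and there is nothing to prove. Otherwise, condition on all context–arm pairs of the epoch. Later pairs are independent of earlier rewards in that epoch, so the conditional mean and moment assumptions remain valid.

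For the lifted estimator, sum Lemma 1 over the $m$ vectors, with $\varrho=2\sqrt d$ and hence $\lambda\varrho^{2j}=1$. Since $r\le q$, Jensen's inequality gives

$$\frac1n\sum_tw_t^r\le\Big(\frac1n\sum_tw_t^q\Big)^{r/q}.$$

Both $L$ and $\log(1+n/\lambda)$ are $O(j\ell_n)$, and $j^{2/q}\le2$. Therefore

$$\Big(\frac1n\sum_t\big|X_{a(t),t}^T(\hat\beta_{a(t)}-\beta_{a(t)})\big|^r\Big)^{1/r}\le C(mD\ell_n^2/n)^{1/q}.\tag{6}$$

For the exhaustive estimator, Lemma 2 gives the same bound on $|\hat\beta-\beta|_{q,n}$. Finally, apply Lemma 3 at level $\phi/(4n)$. Its last term is at most $C(md\ell_n/n)^{1/q}$, because $md\ell_n\le n$ and $r\le q$. □

*Proof of Theorem 2.* Lemma 4 holds in all epochs with probability at least $1-\phi/2$. Work on this event. The policy $\pi_k$ of epoch $k$ satisfies

$$1/\pi_k(i)\le K(1+\hat g_i/\Delta_k),\qquad\sum_i\pi_k(i)\hat g_i\le\Delta_k.\tag{7}$$

For any randomized policy $\sigma$, let $G(\sigma)$ be its expected one-round regret. Let $\hat G_k(\sigma)$ be its expected estimated gap in epoch $k$. We claim that

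$$G\le2\hat G_k+\Delta_k,\qquad\hat G_k\le2G+\Delta_k.\tag{8}$$

This holds for $k=0$ because $\Delta_0\ge2$. Assume it for $k$, and let $E(\sigma)$ be the mean absolute error of the new predictions $\hat f$ under $\sigma$. Hölder's inequality, followed by Jensen's inequality with $r\ge2$, gives

$$E(\sigma)\le\varepsilon_{2^{k+1}}\big(\mathbb E_\sigma\pi_k(a)^{-\frac1{r-1}}\big)^{\frac{r-1}r}\le\varepsilon_{2^{k+1}}\big(\mathbb E_\sigma\pi_k(a)^{-1}\big)^{\frac1r}.$$

By (7), (8) and $\Delta_{k+1}\le2\Delta_k$,

$$E(\sigma)\le\frac{\Delta_{k+1}}{64}\Big(2+\frac{2G(\sigma)}{\Delta_k}\Big)\le\frac{\Delta_{k+1}}{32}+\frac{G(\sigma)}{16}.$$

Let $\sigma^*$ be optimal, and let $\hat\sigma$ be greedy for the new predictions. From $G(\sigma)\le\hat G_{k+1}(\sigma)+E(\sigma)+E(\sigma^*)$ we get

$$G(\sigma)\le\tfrac{16}{15}\hat G_{k+1}(\sigma)+\tfrac1{15}\Delta_{k+1}.$$

In particular, $G(\hat\sigma)\le\Delta_{k+1}/15$. Hence $\hat G_{k+1}(\sigma)\le G(\sigma)+E(\sigma)+E(\hat\sigma)\le2G(\sigma)+\Delta_{k+1}$, which proves (8).

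By (7) and (8), $G(\pi_k)\le3\Delta_k$. One-round regrets lie in $[0,2]$, and $e^x\le1+2x$ on $[0,1]$. Ville's inequality therefore gives, except with probability $\phi/2$,

$$R(T)\le6\sum_{t\le T}\Delta_{k(t)}+2\log(2/\phi)\quad\text{for all }T,$$

where $k(t)$ is the epoch of round $t$. Since $t/4\le2^{k(t)}\le t$, the sum has the stated order. As $R(T)\le2T$, the last term may be replaced by $2\min\{T,\log(2/\phi)\}\le2\ell_T^{1/q}T^{1/p}$. □

*Proof of Corollary 1.* Take $j=\lceil\sqrt{q/2}\rceil$ if $q\ge4$, and $j=1$ otherwise. Then $j\le q/2$ and

$$\frac1{2j}+\frac jq\le\sqrt{2/q}+\frac1q,$$

which gives the table. For the second claim, take $\phi=1/256$ and $T=\lceil C^q(K^{q/r}mD)^2\rceil$. □

We now add an assumption under which forced sampling is unnecessary.

**Assumption 3.** *In model (1), $K=2$, the contexts $X$ and $-X$ have the same law, $\mathbb EXX^T\succeq I/(2d)$, and $|X^T(\beta_1-\beta_2)|\ge1/8$ almost surely.*

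Such instances satisfy the arm optimality, eigenvalue and margin conditions of Kang and Kim [2023].

**Theorem 3.** *Fix $\delta$ and suppose Assumptions 1–3 hold. One algorithm has $\mathbb ER(T)\le C_\delta\,d\log^3(dT)$. A polynomial-time algorithm has $\mathbb ER(T)\le C_\delta\,d^{q/4+1}\log^3(dT)$.*

*Proof.* Constants here may depend on $\delta$. Use the epochs of Algorithm 1 with $\phi=1/2$, but always pull the arm maximizing $X_t^T\hat\beta_i$, breaking ties by a fair coin.

Every such policy satisfies $\pi(i\mid x)+\pi(i\mid-x)=1$. By symmetry, the error $h=\hat\beta-\beta$ of the next estimate obeys

$$|h|_q^q=\tfrac12\sum_{i=1}^2\mathbb E\min\{|X^Th_i|,2\}^q.$$

A wrong pull requires $|X^Th_i|\ge1/16$ for some $i$. So the epoch following one of length $n$ has expected regret at most $Cn|h|_q^q$. Failure events of probability $O(1/n)$ add $O(1)$ per epoch. The first claim now follows from Lemma 4 for the exhaustive estimator.

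For the second claim, decrease $\delta$ until $q$ is an even integer. This preserves Assumption 1 and increases $q$ by less than $2$. It suffices to bound each epoch's regret by $Cd^{q/4+1/2}\ell_n^2$, so we may assume that $n$ exceeds a large multiple of this quantity.

First compute order-one estimates $\bar\beta_i$. By symmetry and Theorem 1(b), each arm's Gram matrix is at least $nI/(8d)$ with probability $1-O(1/n)$. Then (6) gives

$$\|\bar\beta_i-\beta_i\|\le\varrho_n:=C\sqrt d\,(d\ell_n^2/n)^{1/q}.$$

If $\varrho_n<1/16$, use these estimates, which cause no wrong pulls.

Otherwise, refit with order $j=q/2$ over $\{\tilde\beta:\|\tilde\beta\|\le\sqrt d,\ \|\tilde\beta-\bar\beta_i\|\le\varrho_n\}$. Take $\varrho=16\varrho_n$ and $\lambda=\sqrt{n/\varrho^q}$. Since $n\varrho^q=Cd^{q/2+1}\ell_n^2\le n^2$, we have $\lambda\ge1$. Lemmas 1 and 3 yield

$$n|h|_q^q\le C\ell_n(\lambda\varrho^q+n/\lambda+d)\le Cd^{q/4+1/2}\ell_n^2.$$

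The refit takes polynomial time because $d^j\le n^2$. □

## 6 COMPUTATIONAL LOWER BOUNDS

In $\mathrm{LPN}(N,\eta)$ one receives independent pairs $(u,z)$, where $u$ is a uniform linear functional on $\mathbb F_2^N$ and $z\in\{\pm1\}$. In the planted case, $\mathbb E[z\mid u]=\eta(-1)^{u(s)}$ for a fixed uniformly drawn secret $s$. In the null case, $z$ is an independent fair sign. To *solve* the problem is to distinguish the cases with advantage at least $1/2$. Fix $\zeta\in(0,1/2)$.

**Assumption 4** (Small-bias LPN)**.** *For every sufficiently small constant $\theta>0$ and all large $N$, solving $\mathrm{LPN}(N,2^{-\theta N})$ requires circuits of size $2^{\theta^\zeta N}$.*

**Assumption 5** (Constant-noise LPN)**.** *For all large $N$, solving $\mathrm{LPN}(N,1/2)$ requires circuits of size $2^{N^{1-\zeta}}$.*

Assumption 5 is the usual subexponential hypothesis and formally corresponds to $\theta=1/N$. Assumption 4 is less studied. The algorithm of Blum et al. [2003] takes time $2^{O(N/\log(1/\theta))}$, which is consistent with both assumptions for every $\zeta>0$.

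The next two theorems hold in either model, with $K=d$.

**Theorem 4.** *Suppose Assumption 4 holds. For every $C_0$ there are $c,\delta_0>0$ with the following property. Fix $\delta\le\delta_0$ and an algorithm running in time $O_\delta((dT)^{C_0})$. For all large $d$, there are an instance and a horizon $T$, polynomial in $d$, such that*

$$\mathbb ER(T)\ge d^{\,c\,\delta^{1/(2-2\zeta)}}\,T^{\frac1{1+\delta}}.$$

Any $\zeta<1/2$ separates this exponent from the benchmark $3\delta$ when $\delta$ is small. If the assumption holds for all $\zeta>0$, Corollary 1 and Theorem 4 identify the exponent as $\delta^{1/2+o(1)}$.

**Theorem 5.** *Suppose Assumption 5 holds. Let $d$ be large and $C(\log_2d)^{2\zeta}\le q\le2\log_2d$. If, for some horizon $T$, an algorithm has $\mathbb ER(T)\le T/64$ on every instance, then its running time is at least $d^{\,c\sqrt q/(\log_2d)^\zeta}$, for an absolute constant $c>0$.*

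At $\delta=1/\log_2d$, Corollary 1 reaches this accuracy in $d^{O(1)}$ rounds. The time required, however, lies between $d^{\Omega((\log d)^{1/2-\zeta})}$ and $d^{O(\sqrt{\log d})}$.

Heavy tails enter the reductions through one observation: a small discrepancy in the mean can be carried by a reward that almost never appears.

**Lemma 5.** *Let $\tilde y$ have variance at most $1/4$, and let $|\mu|\le1/4$. There is a variable $y$ with $\mathbb Ey=\mathbb E\tilde y+\mu$, $\mathbb E|y-\mathbb Ey|^p\le1$ and $\mathbb P(y\ne\tilde y)=(4|\mu|)^q$.*

*Proof.* For $\mu\ne0$, add an independent variable $J$ that equals $\mu/(4|\mu|)^q$ with probability $(4|\mu|)^q$ and is zero otherwise. Then $\mathbb EJ=\mu$ and $(\mathbb E|J|^p)^{1/p}=1/4$. By Minkowski's inequality, the centered $L_p$ norm of $\tilde y+J$ is at most $1/2+1/4+1/4$. □

**Lemma 6** (Reduction from LPN)**.** *Let $b\ge2$ be an integer, let $Q\ge8b$ be a power of two, and let $K=d\ge Q^{2b}$. Suppose $\eta\in(0,1)$ and*

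$$6400/\eta^2\le T\le\big(Q/(80\eta b)\big)^q.$$

*If an algorithm running in time $\tau\ge T$ has $\mathbb ER(T)\le\eta T/32$ on every instance, then $\mathrm{LPN}(b^2\log_2Q,\eta)$ is solved by circuits of size $(\tau d)^{O(1)}$.*

*Proof.* Let $\mathbb F$ be the field with $Q$ elements. Identify $\mathbb F_2^N$, $N=b^2\log_2Q$, with the space $V$ of $b$-tuples of polynomials over $\mathbb F$ of degree less than $b$. For $x,s\in V$, let $x\cdot s=\sum_lx_ls_l$, a polynomial of degree at most $2b-2$.

*The linear model.* A context is generated from a uniform $x\in V$. The arms are the polynomials $P$ of degree at most $2b-2$. In model (1), index coordinates by $(\omega,v)\in\mathbb F\times\mathbb F^b$ and set

$$X_{(\omega,v)}=\tfrac1Q\mathbb 1\{x(\omega)=v\},\qquad(\beta_P)_{(\omega,v)}=\tfrac\eta2\mathbb 1\{v^Ts(\omega)=P(\omega)\}.$$

In model (2), add an index $v'\in\mathbb F$ and set

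$$(X_P)_{(\omega,v,v')}=\tfrac1Q\mathbb 1\{x(\omega)=v,\ P(\omega)=v'\},\qquad\beta_{(\omega,v,v')}=\tfrac\eta2\mathbb 1\{v^Ts(\omega)=v'\}.$$

Pad with zero coordinates and zero-reward arms. Assumption 2 holds, and the mean reward is

$$f_P=\frac\eta{2Q}\,\#\{\omega:P(\omega)=(x\cdot s)(\omega)\}.$$

It equals $\eta/2$ for $P=x\cdot s$, and lies in $[0,\eta b/Q]$ for every other $P$.

*The simulation.* For $\gamma=(\gamma_0,\dots,\gamma_{2b-2})\in\mathbb F^{2b-1}$, let $\chi_\gamma(P)=\operatorname{Tr}(\sum_k\gamma_kP_k)$. Here $P_k$ are the coefficients of $P$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

Call $\gamma$ regular if the matrix $H=(\gamma_{k+k'})_{0\le k,k'<b}$ is invertible. Its determinant is a polynomial of degree $b$ in $\gamma$, and it is nonzero when only $\gamma_{b-1}$ is nonzero. By the Schwartz–Zippel lemma, at most a fraction $b/Q$ of the $\gamma$ are irregular. For regular $\gamma$, the form $\chi_\gamma(x\cdot s)=\operatorname{Tr}(\sum_lx_l^THs_l)$, written in coefficient vectors, is nondegenerate over $\mathbb F_2$.

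In each round, take a fresh sample $(u,z)$ and a fresh uniform regular $\gamma$. Find the unique $x$ such that $\chi_\gamma(x\cdot s')=u(s')$ for all $s'\in V$, and show its context. If arm $P$ is pulled, return

$$\tilde y=\tfrac12z(-1)^{\chi_\gamma(P)}.$$

Declare "planted" if $\sum_t\tilde y_t\ge\eta T/16$. Declare "null" otherwise, or if the algorithm exceeds time $\tau$.

*Null case.* The sum is a martingale with variance at most $T/4$. By Chebyshev's inequality, we declare "planted" with probability at most $64/(\eta^2T)\le0.01$.

*Planted case.* The vector $x$ is uniform and independent of $\gamma$, which is not shown to the agent. Given the past, $x$ and the chosen arm $P$, the mean of $\tilde y$ is therefore

$$\tfrac\eta2\,\mathbb E_{\gamma\text{ regular}}(-1)^{\chi_\gamma(P-x\cdot s)}.$$

This equals $\eta/2$ if $P=x\cdot s$. Otherwise, the character averages to zero over all $\gamma$, so its average over regular $\gamma$ is at most $2b/Q$ in absolute value. In either case, the mean differs from $f_P$ by at most $2\eta b/Q\le\eta/4$.

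Lemma 5 turns these rewards into a valid instance with means $f_P$. A run on that instance and the simulation can be coupled to agree except with probability $T(8\eta b/Q)^q\le10^{-q}\le0.01$.

By Markov's inequality, the simulation thus has $\sum_tf_{a(t)}\ge3\eta T/8$ with probability at least $0.74$. The conditional means of the $\tilde y_t$ then sum to at least $\eta T/8$. By Chebyshev's inequality again, we declare "planted" with probability at least $0.73$. □

In the next two proofs, $Q$ is the largest power of two with $Q^{2b}\le d$. For large $d$ we have $Q\ge d^{1/(4b)}$.

*Proof of Theorem 4.* Let $b=\lceil(C'q)^{1/(2-2\zeta)}\rceil$, where $C'$ is large in terms of $C_0$. For small $\delta$ we have $b\le q$. Take

$$\eta=1/Q=2^{-N/b^2},\qquad T=\lfloor(Q^2/(80b))^q\rfloor.$$

The conditions on $Q$ and $T$ in Lemma 6 hold for large $d$. Since $dT\le Q^{6q}$, its circuit has size $Q^{O((C_0+1)q)}$. Assumption 4 with $\theta=b^{-2}$ requires size $Q^{b^{2-2\zeta}}\ge Q^{C'q}$, which is larger. Hence some instance has

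$$\mathbb ER(T)>\frac{T}{32Q}=\frac{T^{1/q}}{32Q}\,T^{1/p}\ge\frac{Q}{Cb}\,T^{1/p}\ge d^{1/(8b)}\,T^{1/p}.$$

Finally, $q\le2/\delta$ gives $1/(8b)\ge c\,\delta^{1/(2-2\zeta)}$. □

*Proof of Theorem 5.* By restarting the algorithm a bounded number of times, we may assume $T\ge25600$. Put $\Lambda=\log_2d$, $b=\lceil\sqrt q\,\Lambda^\zeta\rceil$ and $\eta=1/2$. Since $b=O(\Lambda^{1/2+\zeta})$, for large $d$ we have $Q\ge(40b)^2$ and $b\Lambda/4\le N\le\Lambda^2$.

If $T>(Q/(40b))^q$, the running time $\tau$ is at least $Q^{q/2}\ge d^{\sqrt q/(16\Lambda^\zeta)}$. Otherwise, Lemma 6 and Assumption 5 give

$$(\tau d)^{O(1)}\ge2^{N^{1-\zeta}}\ge2^{N/\Lambda^{2\zeta}}\ge d^{\sqrt q/(4\Lambda^\zeta)}.$$

The condition $q\ge C\Lambda^{2\zeta}$ absorbs the factor $d^{O(1)}$. □

The last result applies at fixed $\delta$ to every polynomial running time, even one whose exponent depends on $\delta$.

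**Assumption 6** (Hypergraph planted clique; see Luo and Zhang [2020])**.** *Fix an edge size at least $2$ and $\xi>0$. Consider a uniform hypergraph on $n$ vertices whose edges are independent with probability $1/2$. No randomized polynomial-time test detects a uniformly planted clique of size $\lfloor n^{1/2-\xi}\rfloor$ with total error at most $1/2$ for infinitely many $n$.*

**Theorem 6.** *Suppose Assumption 6 holds. Fix $\delta\le1/11$ and $\varepsilon>0$. For every polynomial-time algorithm and all large $d$, there are an instance satisfying Assumption 3 and a horizon $T\le d^{q/4}$ with*

$$\mathbb ER(T)\ge d^{\lfloor q/4\rfloor/2-\varepsilon}.$$

*Proof.* Let $k=\lfloor q/4\rfloor\ge3$, choose a rational $0<\xi<\min\{1/10,\varepsilon/(5k)\}$, and set $T=\lfloor d^{k(1-3\xi)}\rfloor$. Suppose that, for infinitely many $d$, the expected regret is below $d^{k/2-\varepsilon}$ on all these instances.

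*The test.* Take a $(k+1)$-uniform hypergraph whose vertices are split into parts $V_0,\dots,V_k$ of size $d$. Run the following procedure for every $o\in V_0$, and accept if any run accepts.

Draw $T$ distinct tuples $I_t$ uniformly from $V_1\times\dots\times V_k$. Let $g_t\in\{\pm1\}^{V_0\setminus\{o\}}$ record which edges $I_t\cup\{v\}$ are present, with $+1$ meaning present. Let $z_t$ record the edge $I_t\cup\{o\}$. With a fresh fair sign $s_t$, show the context

$$X_t=s_t(1,g_t)/\sqrt d.$$

Arm 1 pays $s_t(2z_t-1)/8$, and arm 2 pays its negative.

Say that the agent *bets* if it pulls arm 1 when $s_t=1$, or arm 2 when $s_t=-1$. Accept if it finishes within its time bound, makes at least $\log^2d$ bets, and $z_t=1$ in at least three quarters of them.

*Null case.* Each $z_t$ is a fair sign independent of the past and the current decision. By Hoeffding's inequality, a run accepts with probability at most $\sum_{l\ge\log^2d}e^{-l/8}=o(1/d)$.

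*Planted case.* With probability $1-o(1)$, each part contains $\Theta(d^{1/2-\xi})$ clique vertices. Condition on such a clique and take $o$ in it. Let $S$ be the other clique vertices in $V_0$, and let $\bar g$ be the average of $g$ over $S$.

Call a tuple *marked* if it lies in the clique. Marked tuples form a fraction $\rho=\Theta(d^{-k/2-k\xi})$ of all tuples. For them, $z=1$ and $g=1$ on $S$. All other recorded signs are independent and fair.

Define $\beta_1=-\beta_2$ by $X^T\beta_1=s(2\bar g-1)/8$. Then $\|\beta_1\|=\frac18\sqrt{d(1+4/|S|)}\le\sqrt d$. Three changes turn the simulation into a valid instance.

1. Make the marks i.i.d. with probability $\rho$. Sampling $T$ balls with and without replacement from a two-colour urn of size $d^k$ differs by at most $4T/d^k$ in total variation [Diaconis and Freedman, 1980].
2. Condition unmarked rounds on $|\bar g|\le1/4$. This costs at most $2Te^{-|S|/32}$ in total variation. The context now determines the mark, and the gap is at least $1/8$.
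3. Marked rewards already have the correct mean. In unmarked rounds, supply the missing mean $\pm\bar g/4$ by Lemma 5. By Khintchine's inequality, this costs at most $T\,\mathbb E|\bar g|^q\le T(q/|S|)^{q/2}=O(d^{-k\xi})$, since $q\ge4k$.

The total cost is $o(1)$. The resulting contexts are symmetric, and

$$\mathbb EXX^T\succeq(1-\rho)(1-2de^{-|S|/32})I/d\succeq I/(2d).$$

Thus Assumptions 1–3 hold.

In this instance, betting is optimal exactly in marked rounds. Their number is concentrated around $T\rho=\Theta(d^{k/2-4k\xi})$. The expected number of wrong pulls is at most $8d^{k/2-\varepsilon}=o(T\rho)$. With probability $1-o(1)$, there are therefore at least $T\rho/2$ marked bets and $o(T\rho)$ unmarked bets, and the test accepts. This contradicts Assumption 6. □

## 7 CONCLUSION

For i.i.d. contexts and at most $d$ arms, lifted Huber regression lowers the dimension exponent of efficient heavy-tailed linear bandits to $O(\sqrt\delta)$. Under small-bias LPN for every $\zeta>0$, this power of $\delta$ is optimal for fixed polynomial running times, although unlimited computation achieves $O(\delta)$. Under hypergraph planted clique, a cost of $d^{\Omega(1/\delta)}$ persists for efficient algorithms even with two arms and no need for forced sampling.

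The lower bounds are conditional and hold at particular horizons. We have not derived Theorem 4 from constant-noise LPN, nor determined the constant multiplying $\sqrt\delta$. The two-arm exponent also remains open between $q/8$ and $q/4$, up to additive constants.
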